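\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nER}{n_{\mathrm{ER}}}
\let\hat\widehat
\let\tilde\widetilde

\title[Learning networks from Gaussian Free Fields]{The Exact Sample Complexity of Learning Worst-Case and Sparse Random Networks from Gaussian Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an unweighted network on $d$ vertices from $n$ independent samples of its Gaussian Free Field, with an arbitrary unknown mass $\mu>0$. Ghosh, Mukherjee, Tran and Gangopadhyay gave an estimation guarantee for Erd\H{o}s--R\'enyi graphs $G(d,p)$ above the connectivity threshold when $n\gg d^4p^{-2}\log d$. We show that no randomness or connectivity is needed, and we find the exact constant. For the class of all networks of maximum degree at most $\Delta\to\infty$, exact recovery has a sharp threshold at
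\[
n=(\Delta+\mu)^2\bigl(\sqrt{2\log d}+\sqrt{\log(d\Delta)}\bigr)^2,
\]
and a polynomial-time estimator attains it. The same estimator attains the sharp threshold for $G(d,p)$ throughout the supercritical range. At and below the connectivity threshold, the answer is set by vertices of atypically large degree. For constant mean degree greater than one and bounded mass, it is $\frac{2}{3\sqrt3}(\log d)^3/(\log\log d)^2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian Graphical Models and Gaussian Free Fields}
A Gaussian Graphical Model (GGM) is a centred Gaussian vector indexed by the vertices of a graph, whose precision matrix vanishes at non-adjacent pairs. The graph thus records the conditional dependencies among the coordinates.

In the massive Gaussian Free Field (GFF), the graph and one further parameter determine the whole law. Let $G$ be a simple graph on $V=\{1,\dots,d\}$ with Laplacian $L_G$, and let $\mu>0$. The field is
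\[
X\sim\cN(0,\Sigma),\qquad \Sigma^{-1}=\Theta:=L_G+\mu I .
\]
When $\mu$ is small, or $G$ has bottlenecks, $\Theta$ can be very badly conditioned, and distant vertices can be almost perfectly correlated.

\subsection{Learning networks from Gaussian Free Fields}
We observe independent copies $X^{(1)},\dots,X^{(n)}$ of the field and wish to find $G$, without knowing $\mu$. Ghosh, Mukherjee, Tran and Gangopadhyay \cite{GMTG} built a Fourier analytic estimator of $\Theta$ for this problem. Their main sample complexity result \cite[Theorem~4.1]{GMTG} concerns $G\sim G(d,p)$ with $p=\Omega(\log d/d)$. It states that, with high probability,
\begin{equation}\label{eq:source}
\frac1d\|\hat\Theta-\Theta\|_F\le C\sqrt{\frac{d^4\log d}{p^4\,n}}
\qquad\text{when}\qquad n\gtrsim\frac{d^4\log d}{p^2}.
\end{equation}
We ask exactly how many samples are needed, both for random and for arbitrary networks, and whether an efficient estimator can manage with that number.

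\subsection{A survey of earlier work}

\subsubsection{Penalized and entrywise methods}
The Graphical Lasso \cite{RWRY} and CLIME \cite{CLL} recover sparse precision matrices under incoherence or norm conditions. Asymptotically normal estimates of individual entries were obtained in \cite{RSZZ,JvdG}. These last results assume a bounded spectrum, and a sample size of larger order than $\Delta^2\log^2d$ for maximum degree $\Delta$.

\subsubsection{Sign and Laplacian constraints}
Estimation under the constraint that $\Theta$ be an M-matrix or a Laplacian is studied in \cite{SGJ,YCP,Pavez}. These works give rates for Stein or Frobenius losses.

\subsubsection{Information theoretic bounds}
Let $\alpha$ be the smallest absolute partial correlation along an edge. Wang, Wainwright and Ramchandran \cite{WWR} showed that general GGMs require order $\alpha^{-2}\log d$ samples. Misra, Vuffray and Lokhov \cite{MVL} showed that $O(\Delta\alpha^{-2}\log d)$ samples suffice, in time $d^{O(\Delta)}$. For the GFF, $\alpha\ge1/(\Delta+\mu)$. Exact constants for support recovery are known in the Gaussian sequence model, where they also take the form of a sum of two square roots \cite{BNST}.

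\subsubsection{Ill-conditioned GGMs}
The closest work is that of Kelner, Koehler, Meka and Moitra \cite{KKMM} on attractive GGMs, which makes no assumption on the condition number. For our model, their polynomial-time algorithm uses
\[
O\bigl(\Delta(\Delta+\mu)^2\log(\Delta+\mu)\log d\bigr)
\]
samples. Their exhaustive search, of cost $O(d^{\Delta+1})$, uses $O((\Delta+\mu)^2\log d)$ samples, without a sharp constant.

\subsection{Our contributions and future directions}
Theorem~\ref{thm:all} gives the minimax sample complexity over all networks of maximum degree at most $\Delta\to\infty$, including its constant, and attains it in polynomial time. It holds for every mass, including ranges where $n$ is polylogarithmic in $d$. At the other extreme, it shows that $(8+o(1))(d+\mu)^2\log d$ samples recover every graph on $d$ vertices, and that the constant $8$ cannot be lowered.

Theorem~\ref{thm:ER} gives the sharp threshold for $G(d,p)$ whenever $\liminf dp>1$ and $\limsup p<1$. When $dp=O(\log d)$ and $\mu$ is small, the threshold is determined by a subnetwork of vertices whose degrees lie strictly between the mean and the maximum. The upper bound survives arbitrary deletions of edges.

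The main difficulty is to locate nearly all neighbours of a vertex in an arbitrary network while spending fewer samples than the threshold itself. We do this by repeatedly pinning the field on a random set drawn from multiplicative weights. Two properties of the Green function make this work. Random pinning suppresses the signal at a typical candidate, and the variance of any sum of scores of true neighbours is at most its mean.

Several ingredients come from elsewhere. The sampling and reweighting loop is in the spirit of Clarkson \cite{Clarkson}; multiplicative weights were applied to Markov random fields, in a different way, in \cite{KM}. Decorrelation by random conditioning appears in \cite{Montanari,RT}. Our short greedy phase follows the idea of \cite{KKMM}. The one-step correction is that of \cite{JvdG}, combined with cross-fitting \cite{Cher}. The lower bounds use local changes of the truth, as in \cite{ABH}, and Frieze's device \cite{Frieze} of strengthening a second moment bound by concentration.

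Our results are asymptotic and concern unweighted networks, as does \eqref{eq:source}. We do not treat the weighted networks that \cite{GMTG} also allows. Sharp constants for bounded $\Delta$, and for critical or subcritical random graphs, are further directions.

\section{An estimator for the network}\label{sec:est}

Besides the samples, the estimator receives a fixed $\eps\in(0,1)$, a degree bound $\Delta\in[1,d]$ and a density $p\in[1/d,1]$. Put
\[
\ell=\log d,\qquad \rho=\log(1/p),\qquad D=\sqrt{n/\ell},\qquad m=\bigl\lceil D\sqrt{\min(D,\ell)}\bigr\rceil,
\]
\[
b=\Bigl\lfloor\frac{n}{(2+\eps)(\sqrt\ell+\sqrt{\log\Delta})^2}\Bigr\rfloor,\qquad
T=\bigl\lceil(2+\eps/4)(\sqrt\ell+\sqrt{\log\Delta})^2\bigr\rceil,\qquad
\beta=\sqrt{2\ell/T}.
\]
We always have $d,D\to\infty$. Hence $b\asymp D^2$, $2\ell\le T\le10\ell$, and $D\ll m\ll\min(b,D\ell)$. We also use a small constant $\delta=\delta(\eps)>0$ and a large constant $K=K(\eps,\delta)$. The neighbourhood of $i$ is $N(i)$, the principal submatrix of $\Theta$ on $U$ is $\Theta_U$, and $\|v\|_\Sigma^2=v^\top\Sigma v$.

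\subsection{Pinned samples}
Fix a vertex $i$ and a set $S\not\ni i$. Arrange $b'+|S|$ fresh samples as the rows of a matrix. Using only the columns indexed by $S$, choose $b'$ orthonormal vectors orthogonal to those columns, and form the corresponding combinations of rows. This cancels the conditional mean given $X_S$. On $S^c$ we obtain $b'$ independent samples of $\cN(0,(\Theta_{S^c})^{-1})$, which we call \emph{samples pinned on $S$}.

Write $Z_j\in\mathbb R^{b'}$ for their $j$th coordinates. For $j\notin S\cup\{i\}$, set
\[
\hat h_j=\frac{\langle Z_j,Z_i\rangle}{\|Z_i\|^2},\qquad
\hat\Gamma_j=\frac{\|Z_j-\hat h_jZ_i\|^2}{b'-1}.
\]

\subsection{A pilot estimate of the precision matrix}
For each $i$ we estimate the column $\theta_i=\Theta e_i$ in three stages. Each round or step uses fresh samples, but different vertices $i$ share the same data.

\smallskip\noindent\emph{Screening.} Start with weights $w_j=1$ for $j\ne i$, and repeat the following for $T$ rounds. Let $S$ be the set of $m$ independent draws from the distribution proportional to $w$. Take $b$ samples pinned on $S$, and for $j\notin S\cup\{i\}$ put
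\[
Y_j=\hat h_j/\zeta_j,\qquad \zeta_j=\max\bigl(\hat\Gamma_j,\|Z_i\|^{-2}\bigr).
\]
Let $y_j$ be $Y_j$ clipped to $[-K,K]$, and let $y_j=0$ for $j\in S$. Multiply each $w_j$ by $e^{\beta y_j}$. At the end, let $A$ consist of $i$ and the vertices that belonged to $S$ in more than $\delta T/K$ rounds. Thus $|A|\le1+Km/\delta$.

\smallskip\noindent\emph{Completion.} Repeat the following $\lceil D^{1/4}\rceil$ times, stopping if $A=V$. Take $\lceil D^{3/2}\ell\rceil$ samples pinned on $A\setminus\{i\}$, and add to $A$ a vertex maximizing $\hat h_j/\hat\Gamma_j^{1/2}$.

\smallskip\noindent\emph{Regression.} From $\lfloor\eps n/10\rfloor$ samples form the empirical covariance $\hat\Sigma_A$ of $X_A$. Let $\tilde\theta_i=(\hat\Sigma_A)^{-1}e_i$, extended by zero outside $A$. Empirical covariances are always uncentred.

\smallskip
The pilot $\tilde\Theta$ is the matrix with columns $\tilde\theta_i$. Screening uses at most $T(b+m)\le(1-\eps/4+o(1))n$ samples, and completion uses $O(D^{7/4}\ell)=o(n)$. So the pilot uses fewer than $(1-\eps/8)n$ samples for large $d$.

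\subsection{Correction of the pilot}
Divide the data into $\lceil10/\eps\rceil$ nearly equal folds. For each fold, compute $\tilde\Theta$ from the other folds, compute the empirical covariance $\hat\Sigma'$ of the fold itself, and form
\begin{equation}\label{eq:correct}
\tilde\Theta+\tilde\Theta^\top-\tilde\Theta^\top\hat\Sigma'\tilde\Theta .
\end{equation}
Let $\hat\Theta$ be the average of these matrices, weighted by fold size. Since $\one^\top X\sim\cN(0,d/\mu)$, we estimate the mass by
\begin{equation}\label{eq:mu}
\hat\mu=\frac{nd}{\sum_t(\one^\top X^{(t)})^2}=\mu\bigl(1+O_\PP(n^{-1/2})\bigr).
\end{equation}

\subsection{Estimation of the network from $\hat\Theta$}
Put $\hat x_i=1/(\max(\hat\Theta_{ii},0)+\delta D)$. The estimate $\hat G$ minimizes, over all simple graphs $H$ on $V$,
\[
F(H)=\frac n4\sum_{i,j}\hat x_i\hat x_j\bigl(L_H+\hat\mu I-\hat\Theta\bigr)_{ij}^2+\rho\,|E(H)| .
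\]

This is a matching problem. Up to a constant, $F$ is a linear function of the edge indicators $a_{ij}$, plus a sum of convex functions $f_i(\deg_Hi)$. Introduce binary variables $z_{i1},\dots,z_{i,d-1}$, give $z_{it}$ the cost $f_i(t)-f_i(t-1)$, and impose $\sum_ja_{ij}=\sum_tz_{it}$. The costs increase with $t$, so this binary program minimizes $F$. Each column of its constraint matrix has at most two nonzero entries, all equal to $\pm1$. Such programs are solvable in polynomial time \cite{EJ}, \cite[Chapter~36]{Schrijver}.

The whole estimator therefore uses a number of real operations polynomial in $n$ and $d$, with an absolute exponent.

\section{Theoretical guarantees}

All parameters except $\eps$ may depend on $d$. Limits are taken as $d\to\infty$, and implicit constants may depend on $\eps$. ``With high probability'' means with probability $1-o(1)$.

\subsection{Accuracy of $\hat\Theta$}
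We first assume the following of a deterministic sequence of networks.
\begin{itemize}
\item[(A1)] $D\to\infty$, all degrees are at most $\Delta$, and $\max_i\Theta_{ii}\le3D$. Uniformly in $i$, only $O(1)$ neighbours $j$ of $i$ have $\Theta_{ii}\Theta_{jj}>b$.
\end{itemize}

\begin{proposition}[Screening]\label{prop:screen}
Assume \textup{(A1)}. For each $i$, with probability $1-O(d^{-2})$, the set $A$ produced by screening omits only $O(1)$ neighbours of $i$.
\end{proposition}

Let $\hat\Sigma$ be the empirical covariance of all $n$ samples, and let $\Xi=\Theta\hat\Sigma\Theta-\Theta$.

\begin{proposition}[Linearization]\label{prop:lin}
Under \textup{(A1)}, $\max_{i,j}|(\hat\Theta-\Theta+\Xi)_{ij}|\to0$ in probability.
\end{proposition}

\subsection{A criterion for exact recovery}
An \emph{alternating trail} $P$ of length $|P|=t\ge1$ is a sequence $v_0,\dots,v_t$ whose consecutive pairs are distinct and are alternately edges and non-edges of $G$. Vertices may repeat. The trail is \emph{cyclic} if $t$ is even and $v_0=v_t$. Its \emph{slots} are $v_1,\dots,v_t$ if it is cyclic and $v_0,\dots,v_t$ otherwise, counted with multiplicity. We write $\nu$, $t_-$ and $t_+$ for its numbers of slots, edges and non-edges.

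For a positive, nondecreasing, concave and continuous function $k$ on $[0,\infty)$, define
\begin{equation}\label{eq:nstar}
n_*(k,p,\mu)=\max_{0\le s\le\frac12\log(d^2p)}\bigl(k(s)+\mu\bigr)^2\Bigl(\sqrt{\log(d^2)-2s}+\sqrt{\log(d^2p)-2s}\Bigr)^2 .
\end{equation}
Our second assumption uses such a function to limit the number of vertices of high degree.
\begin{itemize}
\item[(A2)] There are such a function $k$ and numbers $\sigma_v\ge0$ for which $n\ge(1+\eps)n_*(k,p,\mu)$ and $\deg v\le k(\sigma_v)+o(D)$ uniformly in $v$. Moreover, for each fixed $t$,
\begin{equation}\label{eq:count}
\sum_{P:\,|P|=t}d^{-\nu}p^{-t_-}\exp\Bigl(\sum_{\text{slots }v}\sigma_v\Bigr)\le d^{o(1)} .
\end{equation}
\end{itemize}

\begin{proposition}[Exact recovery]\label{prop:decode}
Under \textup{(A1)} and \textup{(A2)}, $\PP(\hat G=G)\to1$.
\end{proposition}

\subsection{The sharp threshold over all networks}
Let $\mathcal G_\Delta$ be the set of graphs on $V$ with maximum degree at most $\Delta$, and put
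\[
n_\Delta=(\Delta+\mu)^2\bigl(\sqrt{2\log d}+\sqrt{\log(d\Delta)}\bigr)^2 .
\]

\begin{theorem}\label{thm:all}
Fix $\eps\in(0,1)$. Let $\Delta\le d-1$ be integers tending to infinity, and let $\mu=\mu(d)>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $n\ge(1+\eps)n_\Delta$, the polynomial-time estimator of Section~\ref{sec:est}, run with $p=\Delta/d$, satisfies
\[
\min_{G\in\mathcal G_\Delta}\PP_G(\hat G=G)\to1 .
\]
\item[(ii)] If $n\le(1-\eps)n_\Delta$, this minimum tends to $0$ for every estimator, even one that knows $\mu$.
\end{enumerate}
\end{theorem}

\section{Generative models: Erd\H{o}s--R\'enyi random graphs}

\subsection{The sharp threshold in the supercritical range}
Let $\lambda=dp$. Set $I_\lambda(x)=x\log(x/\lambda)-x+\lambda$ for $x\ge\lambda$, and $I_\lambda(x)=0$ for $x<\lambda$. Let $k_\lambda:[0,\infty)\to[\lambda,\infty)$ be the inverse of $I_\lambda$ on $[\lambda,\infty)$; it is increasing and concave. Define
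\[
\nER=n_*(k_\lambda,p,\mu).
\]
Informally, about $N=de^{-s}$ vertices have degree $k_\lambda(s)$. They span about $N^2$ pairs and $N^2p$ edges, and \eqref{eq:nstar} selects the hardest of these subnetworks.

\begin{theorem}\label{thm:ER}
Fix $\eps\in(0,1)$. Let $G\sim G(d,p)$, where $\liminf dp>1$ and $\limsup p<1$, and let $\mu=\mu(d)>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $n\ge(1+\eps)\nER$, the estimator of Section~\ref{sec:est}, run with $\Delta=\min\{d,k_\lambda(\ell+\log\ell)\}$, recovers $G$ with high probability. This remains true if, before the samples are drawn, $G$ is replaced by an arbitrary spanning subgraph.
\item[(ii)] If $n\le(1-\eps)\nER$, every estimator, even one that knows $p$ and $\mu$, recovers $G$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:regimes}
The threshold has the following asymptotics.
\begin{enumerate}
\item[(a)] If $dp=o(\log d)$ and $\mu=O(1)$, then
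\[
\nER\sim\frac{2}{3\sqrt3}\cdot\frac{\log^3d}{\log^2\bigl(\log d/(dp)\bigr)} .
\]
\item[(b)] If $dp\sim c\log d$ with $c>0$, and $\mu=o(\log d)$, then $\nER\sim C(c)\log^3d$, where
\[
C(c)=\max_{x\ge c,\ I_c(x)\le1/2}x^2\Bigl(\sqrt{2-2I_c(x)}+\sqrt{1-2I_c(x)}\Bigr)^2>(1+\sqrt2)^2c^2 .
\]
\item[(c)] If $dp/\log d\to\infty$, then $\nER\sim(dp+\mu)^2\bigl(\sqrt{2\log d}+\sqrt{\log(d^2p)}\bigr)^2$.
\end{enumerate}
\end{corollary}

The strict inequality in (b) shows that substituting the mean degree into the formula of Theorem~\ref{thm:all} gives the wrong answer at the connectivity scale.

\subsection{Comparison to the Fourier analytic estimator}
For $p=\Omega(\log d/d)$ and $\mu=O(dp)$, we have $\nER\asymp d^2p^2\log d$. This is smaller than the sample size in \eqref{eq:source} by a factor of order $d^2p^{-4}$. Above our threshold the network is found exactly, so \eqref{eq:mu} gives
\[
\frac1d\bigl\|L_{\hat G}+\hat\mu I-\Theta\bigr\|_F=O_\PP\Bigl(\frac{\mu}{\sqrt{nd}}\Bigr)
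\]
for the loss considered in \eqref{eq:source}.

\section{Detailed proofs of the theoretical results}

\subsection{Preliminaries}
We use the following standard bounds; see \cite{LM,Vershynin}. For independent standard Gaussians $g_j$, real numbers $a_j$ and $y\ge0$,
\begin{equation}\label{eq:quad}
\PP\Bigl(\sum_ja_j(g_j^2-1)>2\|a\|_2\sqrt y+2\|a\|_\infty y\Bigr)\le e^{-y}.
\end{equation}
Let $\hat\Sigma'$ be the empirical covariance of $n'\ge\ell$ samples. For fixed vectors $v,w$, and a fixed set $A$ with $|A|\le n'$, each of the bounds
\begin{equation}\label{eq:cov}
|v^\top(\hat\Sigma'-\Sigma)w|\le C\|v\|_\Sigma\|w\|_\Sigma\sqrt{\frac{\ell}{n'}},\qquad
\bigl\|\Sigma_A^{-1/2}\hat\Sigma'_A\Sigma_A^{-1/2}-I\bigr\|_2\le C\sqrt{\frac{|A|+\ell}{n'}}
\end{equation}
holds with probability at least $1-d^{-5}$.

Now fix $i$ and a pinned set $S$. Put
\[
U=V\setminus(S\cup\{i\}),\qquad \Gamma=(\Theta_U)^{-1},\qquad a=\one_{N(i)\cap U},\qquad h=\Gamma a .
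\]
Consider the walk that moves from $v$ to each neighbour with probability $1/\Theta_{vv}$ and is otherwise killed. Then $\Gamma_{vj}\Theta_{jj}$ is its expected number of visits to $j$, starting from $v$, before it leaves $U$. Hence $\Gamma\ge0$ entrywise, $\Gamma_{jj}\ge1/\Theta_{jj}$, and
\begin{equation}\label{eq:hit}
\Gamma_{vj}/\Gamma_{jj}=\PP_v(\text{the walk visits $j$ before leaving $U$}).
\end{equation}
Since $\Theta_U\one\ge a$, we have $0\le h_j\le1$. Also $h_j\ge\Gamma_{jj}$ for $j\in N(i)\cap U$.

In the pinned field, coordinate $i$ has variance at least $1/\Theta_{ii}$. Given its value $z$, the coordinates in $U$ have law $\cN(hz,\Gamma)$. So for $b'$ pinned samples, $(b'-1)\hat\Gamma_j/\Gamma_{jj}\sim\chi^2_{b'-1}$. Moreover, by the independence of least squares coefficients and residuals,
\begin{equation}\label{eq:cond}
\hat h\sim\cN\bigl(h,\Gamma/\|Z_i\|^2\bigr)\quad\text{conditionally on $Z_i$ and $(\hat\Gamma_j)_{j\in U}$.}
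\end{equation}

\begin{lemma}[Random pinning]\label{lem:pin}
Let $S$ consist of $m$ independent draws from a distribution on $V\setminus\{i\}$, and let $j,j'$ be two further independent draws. Then
\[
\E\Bigl[\one_{j\in U}\frac{h_j}{\Gamma_{jj}}\Bigr]\le\frac{\deg i}{m+1},\qquad
\E\Bigl[\one_{j,j'\in U}\frac{\Gamma_{jj'}^2}{\Gamma_{jj}\Gamma_{j'j'}}\Bigr]\le\frac1{m+1}.
\]
\end{lemma}

\begin{proof}
Fix $v\neq i$, and run an independent walk from $v$, stopped at $i$. For each of the $m+1$ draws making up $S$ and $j$, consider the event that the walk visits it strictly before visiting any of the other $m$. These events are disjoint and, by exchangeability, equally likely. By \eqref{eq:hit},
\[
\E[\one_{v,j\in U}\Gamma_{vj}/\Gamma_{jj}]\le1/(m+1).
\]
Summing over $v\in N(i)$ gives the first bound. Taking $v=j'$ and using $\Gamma_{jj'}\le\Gamma_{j'j'}$ gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:screen}}
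Put $\phi=1-\beta$. We have $0.4\le\beta\le(1+\eps/8)^{-1/2}$, so we may choose $K$ with $e^{-\beta K},e^{-\phi K}\le\delta/4$. All $o(1)$ terms below are uniform over rounds and over their pasts.

\smallskip\noindent\emph{Step 1: the total weight.} Let $W_t$ be the total weight after round $t$, and let $r=\lceil1/\delta\rceil$. Given the past,
\[
\E(W_t/W_{t-1})^r=\E\prod_{l=1}^re^{\beta y_{j_l}},
\]
where $j_1,\dots,j_r$ are additional independent draws from the current weights.

We have $\deg i\le3D=o(m)$ and $b\to\infty$. By Lemma~\ref{lem:pin} and Markov's inequality, with probability $1-o(1)$ the draws $j_l$ that lie in $U$ satisfy
\[
\frac{h_{j_l}}{\Gamma_{j_lj_l}}=o(1),\qquad
\frac{\Gamma_{j_lj_{l'}}^2}{\Gamma_{j_lj_l}\Gamma_{j_{l'}j_{l'}}}=o(1)\quad(l\ne l'),\qquad
\frac{\hat\Gamma_{j_l}}{\Gamma_{j_lj_l}}=1+o(1).
\]
Under the conditioning in \eqref{eq:cond}, $Y_j$ has mean $h_j/\zeta_j\le h_j/\hat\Gamma_j$ and variance $\Gamma_{jj}/(\zeta_j^2\|Z_i\|^2)\le\Gamma_{jj}/\hat\Gamma_j$. On the event above, the $Y_{j_l}$ are thus jointly Gaussian with means $o(1)$, variances at most $1+o(1)$ and covariances $o(1)$. Off this event the product is at most $e^{rK}$. Draws in $S$ contribute the factor $1$.

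Using $e^{\beta y_j}\le e^{\beta Y_j}+e^{-\beta K}$ and expanding the product, we get
\[
\E(W_t/W_{t-1})^r\le\bigl(e^{\beta^2/2}+e^{-\beta K}\bigr)^r+o(1)\le e^{r(\beta^2/2+\delta)} .
\]
Now $\log W_0\le\ell=\beta^2T/2$. Iterating and applying Markov's inequality shows that, except with probability $e^{-r\delta T}\le d^{-2}$,
\begin{equation}\label{eq:W}
\log W_T\le(\beta^2+2\delta)T .
\end{equation}

\smallskip\noindent\emph{Step 2: the true neighbours.} Call $j\in N(i)$ \emph{easy} if $\Theta_{ii}\Theta_{jj}\le b$. Put $y'_j=K$ if $j\in S$, and $y'_j=y_j$ otherwise. Condition on the past and on $S$. For any $M'\subset N(i)\cap U$, under the further conditioning in \eqref{eq:cond},
\begin{equation}\label{eq:self}
\Var\sum_{j\in M'}Y_j=\sum_{j,j'\in M'}\frac{\Gamma_{jj'}}{\zeta_j\zeta_{j'}\|Z_i\|^2}
\le\sum_{j\in M'}\frac1{\zeta_j}\sum_{j'\in M'}\Gamma_{jj'}
\le\sum_{j\in M'}\frac{h_j}{\zeta_j}=\E\sum_{j\in M'}Y_j .
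\end{equation}
For an easy $j\in U$, with probability $1-o(1)$,
\[
h_j/\zeta_j\ge\min\bigl(\Gamma_{jj}/\hat\Gamma_j,\ \Gamma_{jj}\|Z_i\|^2\bigr)\ge1-o(1).
\]

Let $M$ be a set of $q$ easy neighbours, with $q$ fixed. Use $e^{-\phi y_j}\le e^{-\phi Y_j}+e^{-\phi K}$, expand the product over $M\cap U$, and apply \eqref{eq:self} to each term. The exceptional event again contributes $o(1)$, because the scores are clipped. This gives
\[
\E\exp\Bigl(-\phi\sum_{j\in M}y'_j\Bigr)\le\bigl(e^{-\phi+\phi^2/2}+e^{-\phi K}\bigr)^q+o(1)\le e^{q(-\phi+\phi^2/2+\delta)} .
\]

\smallskip\noindent\emph{Step 3: conclusion.} Suppose that \eqref{eq:W} holds and $j\notin A$. Since the final weight of $j$ is at most $W_T$, the sum of $y'_j$ over all rounds is at most
\[
\beta^{-1}\log W_T+\delta T\le(\beta+6\delta)T .
\]
By Step 2 and Markov's inequality, the probability that this bound holds for all $j\in M$ is at most $\exp(-qT(\phi^2/2-7\delta))$. With $c=\sqrt{1+\eps/8}-1$,
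\[
T\phi^2/2=\bigl(\sqrt{T/2}-\sqrt\ell\bigr)^2\ge\log\Delta+c^2\ell .
\]
Take $\delta\le c^2/140$ and $q=\lceil4/c^2\rceil$. There are at most $\Delta^q$ choices of $M$, so the union bound contributes at most $e^{-qc^2\ell/2}\le d^{-2}$. Hence, with probability at least $1-2d^{-2}$, fewer than $q$ easy neighbours are omitted. By (A1), only $O(1)$ neighbours are not easy. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}
We first show that, with high probability,
\begin{equation}\label{eq:pilot}
\max_i\|\tilde\theta_i-\theta_i\|_\Sigma=o(1).
\end{equation}
For $A\ni i$, take $S=A\setminus\{i\}$ in the notation above, and define
\[
g(A)=\Var(\theta_i^\top X\mid X_A)=a^\top\Gamma a=\sum_{j\in N(i)\setminus A}h_j .
\]
Adding $j$ to $A$ lowers $g$ by $h_j^2/\Gamma_{jj}$, which is at least $h_j$ when $j\in N(i)$. After screening, $|N(i)\setminus A|\le q'$ for a constant $q'$. From then on $g(A)\le q'$, and, unless $A=V$, some vertex lowers $g$ by at least $g(A)/q'$.

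By \eqref{eq:quad} and \eqref{eq:cond}, with probability $1-O(d^{-2})$, in each of the at most $d$ completion steps and for all $j$,
\[
|\hat h_j-h_j|\le CD^{-1/4}\Gamma_{jj}^{1/2},\qquad \tfrac12\le\hat\Gamma_j/\Gamma_{jj}\le2 .
\]
The chosen vertex therefore has $h_j/\Gamma_{jj}^{1/2}\ge\frac12\sqrt{g(A)/q'}-2CD^{-1/4}$. Thus $g$ decreases by a fixed factor in each step until it is $O(D^{-1/2})$, and the final set has $g(A)=o(1)$.

Let $\tau=(\Sigma_A)^{-1}e_i$, extended by zero. Since $\Sigma\theta_i=e_i$, we have $\tau^\top X=\E(\theta_i^\top X\mid X_A)$. Hence $\|\tau-\theta_i\|_\Sigma^2=g(A)$ and $\|\tau\|_\Sigma^2\le\|\theta_i\|_\Sigma^2=\Theta_{ii}\le3D$. As $|A|=o(D\ell)$, the second bound in \eqref{eq:cov} gives
\[
\|\tilde\theta_i-\tau\|_\Sigma^2=O\Bigl(D\,\frac{|A|+\ell}{D^2\ell}\Bigr)=o(1).
\]
A union bound over $i$ proves \eqref{eq:pilot}.

Write $\tilde\Theta=\Theta+E$. The matrix \eqref{eq:correct} equals
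\[
2\Theta-\Theta\hat\Sigma'\Theta+E^\top(\Sigma-\hat\Sigma')\Theta+\Theta(\Sigma-\hat\Sigma')E-E^\top\hat\Sigma'E .
\]
The matrices $\hat\Sigma'$ and $E$ are independent. By \eqref{eq:cov} and \eqref{eq:pilot}, with high probability all entries of the two cross terms are $o(\sqrt{D\ell/n})=o(1)$, and all entries of the last term are $o(1)$. Averaging the first two terms over the folds gives $\Theta-\Xi$. \qed

\subsection{Proof of Proposition~\ref{prop:decode}}
We begin with a deterministic inequality. Put
\[
\ell'=(1+\delta)\ell,\qquad \kappa(s)=k(s)+\mu+2\delta D,\qquad u(s)=2\ell'-\rho-2s .
\]

\begin{lemma}\label{lem:num}
Let $n\ge(1+\eps)n_*(k,p,\mu)$, and let $\delta$ be small enough in terms of $\eps$. Let $\nu,t_-,t_+$ be the parameters of an alternating trail. If
\[
s\ge0,\qquad y:=\nu(\ell'-s)-t_-\rho\ge0,\qquad r\ge\frac{\nu n}{2\kappa(s)^2},
\]
then $r-2\sqrt{ry}+\rho(t_+-t_-)\ge0$.
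\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:star}
\kappa(s)\bigl(\sqrt{u(s)}+\sqrt{u(s)+\rho}\bigr)\le\sqrt n\qquad\text{whenever }s\ge0\text{ and } u(s)\ge0 .
\end{equation}
Let $z=(2\ell'-\rho)/(2\ell-\rho)\in[1,1+2\delta]$. By concavity $k(s)+\mu\le z(k(s/z)+\mu)$, and $2\ell-\rho-2s/z=u(s)/z$. Evaluating \eqref{eq:nstar} at $s/z$ shows that the left side of \eqref{eq:star} is at most $z^{3/2}\sqrt{n/(1+\eps)}+8\delta\sqrt n$. This proves \eqref{eq:star} for small $\delta$.

Write $u=u(s)$, so that $y=\nu u/2+(\nu/2-t_-)\rho$. If $u\ge0$, then \eqref{eq:star} gives
\begin{equation}\label{eq:r}
\sqrt r\ge\sqrt{\nu u/2}+\sqrt{\nu(u+\rho)/2}.
\end{equation}
There are four cases, and $\nu\ge2$ in each.

If the trail is cyclic, then $t_+=t_-=\nu/2$ and $y=\nu u/2$. So $u\ge0$, and \eqref{eq:r} gives $\sqrt r\ge2\sqrt y$.

If $t_+=t_--1$, then again $y=\nu u/2$. Now \eqref{eq:r} gives $\sqrt r\ge\sqrt y+\sqrt{y+\rho}$, which is enough.

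If $t_+=t_-+1$, then $y=\nu u/2+\rho$, and we need $(\sqrt r-\sqrt y)^2\ge y-\rho$. This is trivial if $u\le0$. Otherwise \eqref{eq:r} gives $\sqrt r\ge\sqrt{y-\rho}+\sqrt y$.

In the remaining case $t_+=t_-$ and $\nu=2t_-+1\ge3$. Then
\[
y\le\frac\nu2\Bigl(u+\frac\rho3\Bigr)=\nu(s_1-s),\qquad s_1:=\ell'-\rho/3 .
\]
To obtain $r\ge4y$, it suffices to show that $8\kappa(s)^2(s_1-s)\le n$ on $[0,s_1]$. For $s\le2s_1/3$ we have $u\ge2\ell'/3-5\rho/9\ge\rho/9$, since $\rho\le\ell$. Then $\sqrt{u(u+\rho)}\ge u+\rho/6$, so
\[
(\sqrt u+\sqrt{u+\rho})^2\ge4(u+\rho/3)=8(s_1-s),
\]
and \eqref{eq:star} applies. On $[2s_1/3,s_1]$, the function $\kappa(s)^2(s_1-s)$ is the product of the nonnegative, nonincreasing functions $(\kappa(s)/s)^2$ and $s^2(s_1-s)$. So the bound persists there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
For a set $P$ of pairs, put $B^P=L_{G\triangle P}-L_G$ and $\Phi(P)=F(G\triangle P)-F(G)$. If $P$ contains $t_-$ edges and $t_+$ non-edges, then
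\begin{equation}\label{eq:Phi}
\Phi(P)=\frac n4\sum_{i,j}\hat x_i\hat x_j\bigl((B^P_{ij})^2+2B^P_{ij}\hat R_{ij}\bigr)+\rho(t_+-t_-),\qquad \hat R=L_G+\hat\mu I-\hat\Theta .
\end{equation}
We show that, with high probability, $\Phi(P)>0$ for every nonempty $P$.

\smallskip\noindent\emph{Step 1: reduction to trails.} At each vertex, pair as many incident edges of $P$ as possible with incident non-edges of $P$. Following these pairings partitions $P$ into alternating trails $P_l$. The unpaired ends at a vertex are all of one type. Therefore no entry of the sum $B^P=\sum_lB^{P_l}$ involves cancellation, and $\Phi(P)\ge\sum_l\Phi(P_l)$. It suffices to treat alternating trails.

Let $x_i=1/(\Theta_{ii}+\delta D)$, so that $1/(4D)\le x_i\le1/(\delta D)$. By \eqref{eq:cov}, Proposition~\ref{prop:lin} and \eqref{eq:mu}, with high probability and uniformly in $i,j$,
\begin{equation}\label{eq:good}
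\Xi_{ij}=O(1),\qquad \hat R_{ij}=\Xi_{ij}+o(1),\qquad \hat x_i=(1+o(1))x_i .
\end{equation}

\smallskip\noindent\emph{Step 2: short trails.} Fix any integer $t_0$, and consider trails of length at most $2t_0$. On the event \eqref{eq:good},
\[
\Phi(P)=r_P+\xi_P+\rho(t_+-t_-)+o(\ell),
\]
where
\[
r_P=\frac n4\sum_{i,j}x_ix_j(B^P_{ij})^2,\qquad \xi_P=\frac n2\sum_{i,j}x_ix_jB^P_{ij}\Xi_{ij}.
\]
For a non-cyclic trail $v_0,\dots,v_t$, the diagonal contributes at least $\frac n4(x_{v_0}^2+x_{v_t}^2)\ge\frac n2x_{v_0}x_{v_t}$ to $r_P$. This is also true when $v_0=v_t$, since the diagonal entry is then $\pm2$. So in all cases $r_P$ is at least $n/2$ times the sum of $x_vx_{v'}$ over cyclically consecutive slots.

Let $s$ be the average of $\sigma_v$ over the slots. The inequality of arithmetic and geometric means, used twice, and the concavity of $k$ give
\[
r_P\ge\frac{\nu n}2\Bigl(\prod_{\text{slots}}x_v\Bigr)^{2/\nu}
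\ge\frac{\nu n}2\Bigl(\frac1\nu\sum_{\text{slots}}\frac1{x_v}\Bigr)^{-2}\ge\frac{\nu n}{2\kappa(s)^2}.
\]
We also have $\nu\ell/32\le r_P=O(\ell)$.

The variable $\xi_P$ is a sum of $n$ independent centred quadratic forms in the vectors $\Theta X^{(t)}\sim\cN(0,\Theta)$. On the bounded vertex set $Q$ of the trail,
\[
\Theta_Q\preceq\operatorname{diag}(\Theta_{vv}+|Q|)_{v\in Q}\preceq\operatorname{diag}(1/x_v)_{v\in Q}.
\]
Hence $\xi_P$ has the form in \eqref{eq:quad} with $\|a\|_2^2\le r_P$. Each coefficient is repeated $n$ times, so $\|a\|_\infty\le\sqrt{r_P/n}=o(1)$.

Put $y_P=\nu(\ell'-s)-t_-\rho$ and $y_P^-=y_P-\nu\delta\ell/2$. By \eqref{eq:count}, the sum of $e^{-y_P^-}$ over short trails is $o(1)$. In particular, all $y_P^-$ are positive. By \eqref{eq:quad}, with high probability every short trail has $\xi_P\ge-2(r_Py_P^-)^{1/2}-o(\ell)$. Lemma~\ref{lem:num} and the bound $y_P\le2\nu\ell$ now yield
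\begin{equation}\label{eq:margin}
\Phi(P)\ge2\sqrt{r_P}\Bigl(\sqrt{y_P}-\sqrt{y_P^-}\Bigr)-o(\ell)
\ge\sqrt{\frac{r_P}{y_P}}\,\frac{\nu\delta\ell}2-o(\ell)\ge\frac{\delta\ell\,|P|}{20}.
\end{equation}

\smallskip\noindent\emph{Step 3: long trails.} The penalty and the off-diagonal terms in \eqref{eq:Phi} are additive over the pairs of $P$. For any alternating trail, $B^P$ has at most two nonzero diagonal entries, each of size at most $2$. So, on \eqref{eq:good}, the diagonal terms contribute at most $C_1\ell$ in absolute value, with $C_1$ independent of $t_0$.

Cut a trail of length greater than $2t_0$ into subtrails $P_l$ with lengths in $[t_0,2t_0]$. By \eqref{eq:margin},
\[
\Phi(P)\ge\sum_l\bigl(\delta\ell t_0/20-C_1\ell\bigr)-C_1\ell ,
\]
which is positive if we take $t_0>40C_1/\delta$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
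It suffices to check (A1) and (A2) along an arbitrary sequence $G\in\mathcal G_\Delta$. Since $\Delta\le d$,
\[
n_\Delta\ge2(\Delta+\mu)^2(\sqrt\ell+\sqrt{\log\Delta})^2 .
\]
Thus $D\ge\Delta+\mu$, and $b\ge(\Delta+\mu)^2$ for large $d$. This gives (A1).

For (A2), take $k\equiv\Delta$ and $\sigma_v=0$, so that $n_*=n_\Delta$. Fix the length of a trail and the type of its first pair. Choosing vertices successively, there are at most $d\cdot d^{t_+}\Delta^{t_-}$ non-cyclic trails. A cyclic trail is determined by its $t_-$ oriented edges, so there are at most $(d\Delta)^{t_-}$ of those. Both bounds equal $d^\nu p^{t_-}$, which proves \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ER}(i)]
Write $k=k_\lambda$ and $\kappa_0=k+\mu$. We show that, with high probability, (A1) and (A2) hold for $G$ and all its spanning subgraphs. We can then condition on the graph and apply Proposition~\ref{prop:decode}.

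The Chernoff bound gives $\PP(\Bin(d,p)\ge k(s))\le e^{-s}$. So with high probability all degrees are at most $\Delta$, and $\Delta\le(1+o(1))k(\ell)$ by concavity. Taking $s=\ell/4$ in \eqref{eq:nstar},
\begin{equation}\label{eq:quarter}
\nER\ge(2+\sqrt3)\,\ell\,\kappa_0(\ell/4)^2 .
\end{equation}
As $\kappa_0(\ell/4)\ge\kappa_0(\ell)/4\to\infty$, we obtain $D\to\infty$, $\kappa_0(\ell)\le2.1D$ and $\max_i\Theta_{ii}\le3D$.

For the rest of (A1) we may pass to subsequences. If $\lambda/\ell\to\infty$, then $\Delta\sim\lambda$ and $\nER\sim n_\Delta$. So $b\ge(\Delta+\mu)^2$, as in the preceding proof.

If $\lambda=O(\ell)$, then $\log\Delta=o(\ell)$. By concavity,
\[
\kappa_0(\ell/4)^2\ge\bigl(\tfrac15\kappa_0(\ell)+\tfrac45\kappa_0(\ell/16)\bigr)^2\ge\tfrac{16}{25}\kappa_0(\ell)\kappa_0(\ell/16).
\]
With \eqref{eq:quarter}, this gives $b\ge1.1\,\kappa_0(\ell)\kappa_0(\ell/16)$. Hence $\Theta_{ii}\Theta_{jj}>b$ forces $\deg j>k(\ell/16)+17$ for large $d$. If a vertex has $17$ such neighbours, each of them has more than $k(\ell/16)$ neighbours outside these $18$ vertices. The expected number of such configurations is at most $d\lambda^{17}e^{-17\ell/16}=o(1)$. This proves (A1), which clearly passes to spanning subgraphs.

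For (A2), put $\sigma_v=\min\{\ell,I_\lambda(\deg_Gv-\sqrt D)\}$. The bound on the maximum degree gives $\deg v\le k(\sigma_v)+o(D)$.

Fix a potential trail of bounded length with $w$ distinct vertices. Its $t_-$ designated pairs are all edges of $G$ with probability $p^{t_-}$; we impose nothing on its other pairs. Let $d_v$ count the neighbours of $v$ outside the $w$ vertices. For large $d$ we have $\sigma_v\le\sigma'_v:=\min\{\ell,I_\lambda(d_v)\}$. The $\sigma_v'$ are independent of each other and of the designated pairs. Since $\PP(\sigma'_v>s)\le e^{-s}$, a vertex occupying $j$ slots contributes
\[
\E e^{j\sigma'_v}\le d^{j-1}\E e^{\sigma'_v}\le d^{j-1}(1+\ell).
\]
There are $O(d^w)$ potential trails of the given length with $w$ distinct vertices. So the sum \eqref{eq:count}, extended to all potential trails whose designated pairs are edges of $G$, has expectation $\ell^{O(1)}$. This sum dominates the corresponding sum for every spanning subgraph. Markov's inequality finishes the proof.
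\end{proof}

\subsection{Proofs of the lower bounds}
Join every vertex to an extra ground vertex by a conductance $\mu$. Then $R_{uv}:=\Var(X_u-X_v)$ is the effective resistance between $u$ and $v$, that is, the least energy of a unit flow from $u$ to $v$ \cite[Chapter~2]{LP}. It does not increase when edges are added.

\begin{lemma}\label{lem:lower}
Fix $\eps,c>0$, and let $\kappa\to\infty$. Let $G_0$ be a known graph on $V$ with an independent set $W$ of size $N$. Suppose that in $G_0$, uniformly over distinct $u,v\in W$,
\[
\deg v+\mu\le(1+o(1))\kappa,\qquad R_{uv}\le(2+o(1))/\kappa .
\]
Let $G=G_0\cup H$, where $H\sim G(N,p)$ on $W$, $p\le1-c$ and $N^2p\ge d^c$. Suppose that the maximum degree of $H$ is $o(\kappa)$ with high probability. If
\[
n\le(1-\eps)\kappa^2\bigl(\sqrt{\log(N^2)}+\sqrt{\log(N^2p)}\bigr)^2,
\]
then every estimator recovers $G$ with probability $o(1)$.
\end{lemma}

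\begin{proof}
Samples can be discarded, so we take $n$ as large as allowed. Then $r:=n/\kappa^2\asymp\ell$ and $\ell=o(n)$. With high probability, $H$ has maximum degree $o(\kappa)$, order $N^2p$ edges, order $N^2$ non-edges, and at most $\ell N^3p^2$ pairs of adjacent edges. Condition on such an $H$.

\smallskip\noindent\emph{Correlations.} We have $\Theta_W\preceq(1+o(1))\kappa I$, so $\Sigma_W\succeq(\Theta_W)^{-1}\succeq(1-o(1))I/\kappa$. Thus $X_W$ has the law of $\xi+\eta$, where $\xi$ and $\eta$ are independent centred Gaussian vectors and $\xi$ has i.i.d.\ coordinates of variance $(1-o(1))/\kappa$. The resistance bound forces $\Var(\eta_u-\eta_v)=o(1/\kappa)$.

It follows that $R_{uv}=(2+o(1))/\kappa$. It also follows that the variables $Z_e=(X_u-X_v)/\sqrt{R_{uv}}$, for pairs $e=\{u,v\}\subset W$, have absolute correlation $o(1)$ when the pairs are disjoint, and $\frac12+o(1)$ when they share one vertex. Let
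\[
Q_e=\sum_{t=1}^n\bigl(Z_e^{(t)}\bigr)^2\sim\chi^2_n,\qquad J_e=\frac{Q_e-n}{\sqrt{2n}} .
\]

\smallskip\noindent\emph{Extremes.} Let $\mathcal E$ be either the set of edges or the set of non-edges of $H$. Put $M=|\mathcal E|$ and $x=\sqrt{2\log M}$. We claim that, for either choice of sign,
\begin{equation}\label{eq:max}
\max_{e\in\mathcal E}(\pm J_e)\ge x-o_\PP(\sqrt\ell).
\end{equation}
Since $x=o(\sqrt n)$, Cram\'er's moderate deviation theorem gives $\PP(\pm J_e\ge x)=M^{-1}d^{o(1)}$. If $Z_e$ and $Z_f$ have correlation $\varrho$, then $\Var(J_e+J_f)=2(1+\varrho^2)$. So \eqref{eq:quad} gives
\[
\PP(\pm J_e\ge x,\ \pm J_f\ge x)\le M^{-2/(1+\varrho^2)}d^{o(1)} .
\]
At most $M^{3/2}d^{o(1)}$ pairs of elements of $\mathcal E$ share a vertex. The number of $e$ with $\pm J_e\ge x$ therefore has mean $d^{o(1)}$, and second moment at most $(2+M^{3/2-8/5})d^{o(1)}$. By Cauchy--Schwarz, it is positive with probability at least $e^{-o(\ell)}$.

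Both $\max_e\sqrt{Q_e}$ and $\min_e\sqrt{Q_e}$ are $1$-Lipschitz functions of the standard Gaussian matrix of whitened samples. By Gaussian concentration, a tail level reached with probability $e^{-o(\ell)}$ lies at most $o(\sqrt\ell)$ beyond the median, and the function lies within $O_\PP(1)$ of its median. Finally, $J_e=z$ corresponds to $\sqrt{Q_e}=\sqrt n+(1+o(1))z/\sqrt2$ when $z=O(\sqrt\ell)$. This proves \eqref{eq:max}.

\smallskip\noindent\emph{A better graph.} Adding (upper signs) or deleting (lower signs) the pair $e$ is a rank-one change of $\Theta$. It changes the log-likelihood by
\[
\frac n2\log(1\pm R_e)\mp\frac{R_eQ_e}2=-(1+o(1))r\mp(1+o(1))\sqrt{2r}\,J_e .
\]
By \eqref{eq:max}, the change for the best addition and the change for the best deletion sum to at least
\[
2\sqrt r\Bigl(\sqrt{\log(N^2)}+\sqrt{\log(N^2p)}-\sqrt r\Bigr)-o_\PP(\ell),
\]
which is positive with high probability. The two changes in the log-prior are $\pm\log(p/(1-p))$, and they sum to zero. So one of the two modified graphs has strictly larger posterior probability than $G$.

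The maximum a posteriori rule thus fails with high probability, and no estimator has a larger probability of success.
\end{proof}

Both applications use the following two observations.

First, suppose that $u$ and $v$ are joined to sets $K_u$ and $K_v$, of size $(1+o(1))k$, in a subgraph that avoids $u$ and $v$. Suppose that this subgraph carries a unit flow of energy $o(1/k)$ from the uniform distribution on $K_u$ to that on $K_v$. Send a fraction $k/(k+\mu)$ of a unit flow from $u$ to $v$ along this route, and the rest through the ground. Then
\begin{equation}\label{eq:flow}
R_{uv}\le\frac{k^2}{(k+\mu)^2}\cdot\frac{2+o(1)}k+\frac{2\mu}{(k+\mu)^2}=\frac{2+o(1)}{k+\mu}.
\end{equation}

Second, fix $\gamma>0$, let $k\to\infty$, and put $\omega=\min(\sqrt k,\ell)$. A binomial variable $B$ with mean at most $kd^{-\gamma}$ satisfies
\begin{equation}\label{eq:bin}
\PP(B\ge k/\omega)\le(e\omega d^{-\gamma})^{k/\omega}=o(1/d).
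\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Fix a small $\gamma>0$. Take a set $W$ of size $N=\lfloor d^{1-\gamma}\rfloor$, and let $p=\Delta/(2d)$. By \eqref{eq:bin}, there is an integer $\Delta'=o(\Delta)$ that bounds all degrees of $H\sim G(N,p)$ with high probability.

On $V\setminus W$, place an $r$-regular graph with Laplacian spectral gap at least $r/2$. Such graphs exist for each large fixed even $r$ and all large orders \cite{Friedman}. So we may let $r\to\infty$ slowly, with $r=o(\Delta)$.

Join each $v\in W$ to $k=\min(\Delta-\Delta',d-N)\sim\Delta$ vertices outside $W$, assigned in cyclic order. Each outside vertex receives at most $\lceil Nk/(d-N)\rceil=o(\Delta)$ of these edges. Call the resulting graph $G_0$. Then $G_0\cup H\in\mathcal G_\Delta$ with high probability.

By the spectral gap, the uniform distributions on two $k$-sets outside $W$ are joined by a unit flow of energy at most $4/(kr)$. So \eqref{eq:flow} holds, and Lemma~\ref{lem:lower} applies with $\kappa=\Delta+\mu$. Since
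\[
\kappa^2\bigl(\sqrt{\log(N^2)}+\sqrt{\log(N^2p)}\bigr)^2\ge(1-2\gamma-o(1))\,n_\Delta,
\]
for small $\gamma$ the average probability of success tends to zero. Hence so does its minimum over $\mathcal G_\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ER}(ii)]
Passing to subsequences, we may assume one of three regimes:
\[
\lambda/\ell\to\infty;\qquad \lambda\to\infty\text{ and }\lambda=O(\ell);\qquad \lambda\to\lambda_0\in(1,\infty).
\]
Fix a small $\gamma>0$. Partition $V$ into $V_0,V_1,V_2$, with $|V_1|=\lfloor d^{1-\gamma}\rfloor$. Take $|V_0|=\lfloor d/\sqrt\lambda\rfloor$ in the first two regimes, and $|V_0|=\lfloor(1+1/\lambda_0)d/2\rfloor$ in the third. Thus $\liminf|V_0|p>1$.

In this proof, resistances inside subgraphs are computed without the ground vertex. We use the following fact.
\begin{itemize}
\item[($*$)] Suppose that a set $C$ has pairwise resistances at most $R$. The least energy of a unit flow from the uniform distribution on a uniformly random $j$-subset of $C$ to the uniform distribution on $C$ has mean at most $R/j$.
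\end{itemize}
Indeed, the least energy is a squared Hilbert norm of the difference of the two distributions. The vectors $e_w-\one_C/|C|$, for $w\in C$, sum to zero and have squared norm at most $R$. We are averaging $j$ of them, sampled without replacement.

\smallskip\noindent\emph{Step 1: a core of small resistance.} Krivelevich \cite{Kriv} proved that for fixed $c>1$, with high probability $G(M,c/M)$ contains a bounded-degree expander on a linear number of vertices. By monotone coupling and Cheeger's inequality, with high probability $G[V_0]$ contains a set $C_0$, of size $\Omega(|V_0|)$, with pairwise resistances $O(1)$.

Now reveal the edges between $V_2$ and $C_0$, and let $j_0\to\infty$. By $(*)$ and Markov's inequality, a vertex $v\in V_2$ with at least $j_0$ neighbours in $C_0$ has, with conditional probability $1-o(1)$, a unit flow in $G[V_0\cup\{v\}]$ to the uniform distribution on $C_0$ of energy at most $j_0^{-1/2}$. Let $C$ be the set of vertices with both properties. Given $G[V_0]$, vertices belong to $C$ independently. The pairwise resistances in $C$ are $O(j_0^{-1/2})$.

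If $\lambda\to\infty$, take $j_0=\lambda^{1/4}$. Then $|C|=(1-o(1))d$ with high probability. In the third regime, let $j_0$ grow so slowly that $|C|\ge d/\log\ell$ with high probability. Condition on $G[V_0\cup V_2]$.

\smallskip\noindent\emph{Step 2: vertices of the critical degree.} In the first regime, put $s=s_*=0$; this attains the maximum in \eqref{eq:nstar} up to a factor $1+o(1)$. In the other regimes, let $s_*$ be a maximizer, and put $s=(1-3\gamma)s_*+\gamma\ell/4$. Write $k=k_\lambda(s)$, so that $k\ge\lambda$ and $k\to\infty$.

Call $v\in V_1$ \emph{eligible} if the following hold, with suitable deterministic $o(\cdot)$ terms:
\begin{itemize}
\item $v$ has $(1+o(1))k$ neighbours in $C$;
\item $v$ has $o(k)$ other neighbours in $V_0\cup V_2$;
\item $G[V_0\cup V_2]$ carries a unit flow of energy $o(1/k)$ from the uniform distribution on $N(v)\cap C$ to that on $C$.
\end{itemize}
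In the first regime, the first condition has probability $1-o(1)$. In the other regimes $k=O(\ell)$, and Stirling's formula gives
\[
\PP\bigl(\Bin(|C|,p)=\lceil k\rceil\bigr)\ge\exp\bigl(-I_\lambda(k)-k\log(d/|C|)-o(\ell)\bigr)=e^{-s-o(\ell)} .
\]
Here we used that $k=O(\ell/\log\ell)$ in the third regime. Given the first condition, the other two hold with probability $1-o(1)$, by Markov's inequality and $(*)$.

Eligibility is independent across $V_1$. So with high probability we can choose a set $W$ of $N=d^{1-\gamma-o(1)}e^{-s}$ eligible vertices; the next display shows in particular that $N\to\infty$. Put $u_*=\log(d^2p)-2s_*\ge0$. Using $\log(d^2p)\ge\ell$, for large $d$ we have
\begin{equation}\label{eq:Np}
\log(N^2p)\ge(1-3\gamma)u_*+\gamma\ell/3,\qquad \log(N^2)\ge(1-3\gamma)(u_*+\rho).
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.} By \eqref{eq:bin}, all degrees in $G[V_1]$ are $o(k)$ with high probability. The choice of $W$ did not involve pairs inside $V_1$. Reveal to the estimator the set $W$ and the graph $G_0$ of all edges not contained in $W$. The remaining graph on $W$ has law $G(N,p)$.

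By eligibility and \eqref{eq:flow}, Lemma~\ref{lem:lower} applies with $\kappa=k+\mu$. Concavity gives $\kappa\ge(1-3\gamma)(k_\lambda(s_*)+\mu)$. Together with \eqref{eq:Np}, this yields
\[
\kappa^2\bigl(\sqrt{\log(N^2)}+\sqrt{\log(N^2p)}\bigr)^2\ge\bigl((1-3\gamma)^3-o(1)\bigr)\nER .
\]
Taking $\gamma$ small in terms of $\eps$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regimes}}
In (c), $k_\lambda(s)\sim\lambda$ uniformly on $[0,\ell]$, so $s=0$ is asymptotically optimal.

In (a) and (b), $\log(d^2p)\sim\ell$. For (b), substitute $k_\lambda(s)=x\ell$ in \eqref{eq:nstar}. The strict inequality holds because $I_c'(c)=0$, so the maximand has a positive derivative at $x=c$.

For (a), $k_\lambda(\sigma\ell)=(\sigma+o(1))\ell/\log(\ell/\lambda)$ uniformly for $\sigma\in[0,1]$. It remains to maximize $\sigma^2z$ over $\sigma\in[0,\frac12]$, where $z=(\sqrt{2-2\sigma}+\sqrt{1-2\sigma})^2$. We have $\sigma=(6-z-1/z)/8$, and differentiation in $z$ leads to $3z^2-6z-1=0$. The maximum is at $z=1+2/\sqrt3$ and $\sigma=1-1/\sqrt3$, where $\sigma^2z=2/(3\sqrt3)$. \qed

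\begin{thebibliography}{99}

\bibitem{ABH} E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62 (2016).

\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46 (2018).

\bibitem{CLL} T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106 (2011).

\bibitem{Cher} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21 (2018).

\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42 (1995).

\bibitem{EJ} J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

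\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{Frieze} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990).

\bibitem{GMTG} S. Ghosh, S. S. Mukherjee, H.-S. Tran and U. Gangopadhyay. Learning networks from Gaussian Graphical Models and Gaussian Free Fields. arXiv:2308.02344, 2023.

\bibitem{JvdG} J. Jankov\'a and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9 (2015).

\bibitem{KKMM} J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020. arXiv:1905.01282.

\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.

\bibitem{Kriv} M. Krivelevich. Finding and using expanders in locally sparse graphs. \emph{SIAM J. Discrete Math.} 32 (2018).

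\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000).

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MVL} S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In \emph{COLT}, 2020. arXiv:1703.04886.

\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19 (2008).

\bibitem{Pavez} E. Pavez. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. arXiv:2111.00590, 2021.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5 (2011).

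\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43 (2015).

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SGJ} J. A. Soloff, A. Guntuboyina and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WWR} W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. In \emph{ISIT}, 2010.

\bibitem{YCP} J. Ying, J. V. de M. Cardoso and D. P. Palomar. Minimax estimation of Laplacian constrained precision matrices. In \emph{AISTATS}, 2021.

\end{thebibliography}

\end{document}
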